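# A SHORT CONVERGENCE PROOF FOR PPA BASED PREDICTION-CORRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** *He, Jiang, Qian and Xu analysed two prediction-correction methods based on the proximal point algorithm (PPA), one method at a time. We prove both of their convergence theorems by a single short argument. The setting is a solvable variational inequality in $R^n$ with a continuous monotone mapping. The predictors obey the original inexactness restrictions, the proximal parameters are bounded away from zero, and the relaxation factors lie in a compact subinterval of $(0,2)$. We attach an affine function to each prediction. Its value and gradient at the current iterate express the step length and the restriction of either method. One upper bound on this function then gives both the contraction of the iterates and the optimality of their limit.*

**Key words** *Variational inequality, inexact proximal step, prediction-correction method, affine minorant.*

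**AMS subject classifications** 90C25, 90C33, 65K15

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:\Omega\to R^n$, we seek $u^*\in\Omega$ satisfying

$$\mathrm{VI}(\Omega,F)\qquad (y-u^*)^TF(u^*)\ge 0,\qquad\forall y\in\Omega. \tag{1.1}$$

The proximal point algorithm [7] approaches this problem through the implicit recursion $u^{k+1}=P_\Omega[u^k-\beta_kF(u^{k+1})]$, where $P_\Omega$ is the Euclidean projection and $\beta_k>0$. The recursion becomes explicit if a predictor replaces $u^{k+1}$ on the right. Solodov and Svaiter [8] proved convergence of such a scheme under a relative error test. He, Jiang, Qian and Xu [4] weakened the test, added a step length, and considered two choices of predictor.

Their methods start at $u^0\in\Omega$. At step $k$, a trial point $v^k\in\Omega$ determines

$$\tilde v^k=P_\Omega[u^k-\beta_kF(v^k)],\qquad \zeta^k=v^k-\tilde v^k,\qquad \xi^k=\beta_k[F(\tilde v^k)-F(v^k)].$$

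With a predictor $w^k$ and a relaxation factor $\gamma_k$, the correction is

$$u^{k+1}=P_\Omega[u^k-\gamma_k\alpha_k^*\beta_kF(w^k)]. \tag{1.2}$$

**(PPA-PC1)** Here

$$w^k=v^k,\qquad \alpha_k^*=\frac{\|u^k-\tilde v^k\|^2-\beta_k(\zeta^k)^TF(v^k)}{\|u^k-\tilde v^k\|^2}. \tag{1.3}$$

Writing $F_k(v)=v-u^k+\beta_kF(v)$, the inexactness restriction is, for a fixed $\nu<1$,

$$(\zeta^k)^TF_k(v^k)-\tfrac12\|\zeta^k\|^2\le\tfrac\nu2\big(\|u^k-v^k\|^2+\|u^k-\tilde v^k\|^2\big). \tag{1.4}$$

**(PPA-PC2)** Here

$$w^k=\tilde v^k,\qquad \alpha_k^*=\frac{(u^k-\tilde v^k)^T(u^k-\tilde v^k+\xi^k)}{\|u^k-\tilde v^k+\xi^k\|^2}. \tag{1.5}$$

The inexactness restriction is, for fixed $0<\nu<1\le\mu$,

$$|(u^k-\tilde v^k)^T\xi^k|\le\nu\|u^k-\tilde v^k\|^2,\qquad \|\xi^k\|\le\mu\|u^k-\tilde v^k\|. \tag{1.6}$$

If the denominator of $\alpha_k^*$ vanishes, the method stops and we put $u^j=u^k$ for $j>k$. We shall see that $u^k$ is then a solution.

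Theorems 3.1 and 4.1 of [4] assert the convergence of PPA-PC1 and PPA-PC2, respectively. To obtain them together, we answer two questions:

- (A) What do the two step lengths and the two restrictions have in common?
- (B) How does convergence follow from this common part alone?

Section 2 answers (A) and Section 3 answers (B). Section 4 compares the argument with [4] and with the later unified analyses [5,6], and identifies the ideas taken from earlier work.

Our standing assumptions are that the solution set $\Omega^*$ of (1.1) is nonempty and that

$$\beta_k\ge\beta_{\min}>0,\qquad \gamma_k\in[\gamma_l,\gamma_u]\subset(0,2). \tag{1.7}$$

All of these are used in [4]. That paper also assumes $\sup_k\beta_k<\infty$, which we do not need.

## 2 Preliminaries

When only one iteration is involved, we omit the index $k$.

### 2.1 The projection inequality

The one property of $P_\Omega$ that we use is

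$$(y-P_\Omega z)^T(z-P_\Omega z)\le0,\qquad \forall z\in R^n,\ y\in\Omega. \tag{2.1}$$

For $p=P_\Omega[u-s]$ it reads $(p-y)^T(u-p)\ge(p-y)^Ts$. Expanding $\|(u-p)+(p-y)\|^2$ puts it in the form

$$\|u-y\|^2-\|p-y\|^2\ge\|p-u\|^2+2(p-y)^Ts,\qquad\forall y\in\Omega. \tag{2.2}$$

### 2.2 A common affine function for the two methods

Define

$$\ell(y):=\beta(y-w)^TF(w)+(y-\tilde v)^T\big(u-\beta F(v)-\tilde v\big),\qquad d:=\nabla\ell,\qquad \varphi:=\ell(u).$$

By (2.1), the second term of $\ell$ is nonpositive on $\Omega$. Hence

$$\boxed{\ \varphi+(y-u)^Td=\ell(y)\le\beta(y-w)^TF(w),\qquad\forall y\in\Omega.\ } \tag{2.3}$$

**Proposition 2.1** In PPA-PC1 under (1.4), and in PPA-PC2 under (1.6), the numerator of $\alpha^*$ is $\varphi$ and its denominator is $\|d\|^2$. Moreover, there is a constant $c>0$, independent of $k$, such that

$$\boxed{\ \varphi\ge c\big(\|d\|^2+\|u-w\|^2\big).\ } \tag{2.4}$$

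**Proof** Put $a=u-w$, and note that $\varphi=\ell(\tilde v)+(u-\tilde v)^Td$.

In PPA-PC1 we have $d=u-\tilde v$ and $\varphi=\|d\|^2-\beta\zeta^TF(v)$, as in (1.3). Since $\zeta=d-a$ and $F_k(v)=\beta F(v)-a$, the left side of (1.4) equals

$$\beta\zeta^TF(v)-\tfrac12(d-a)^T(d+a)=\tfrac12\big(\|d\|^2+\|a\|^2\big)-\varphi .$$

Thus (1.4) is exactly (2.4) with $c=(1-\nu)/2$.

In PPA-PC2 we have $d=a+\xi$ and $\varphi=a^Td$, as in (1.5). By (1.6), $\varphi\ge(1-\nu)\|a\|^2$ and

$$\|d\|^2+\|a\|^2=2\varphi+\|\xi\|^2\le2\varphi+\mu^2\|a\|^2\le\Big(2+\frac{\mu^2}{1-\nu}\Big)\varphi. \tag{2.5}$$

This is (2.4) with $1/c=2+\mu^2/(1-\nu)$. $\square$

## 3 Convergence Properties of Both Methods

From here on the two methods need not be distinguished. We apply (2.3) twice: first at the corrected point, and then at an arbitrary point of $\Omega$.

**Proposition 3.1** Let $\alpha>0$, $p=P_\Omega[u-\alpha\beta F(w)]$ and $u^*\in\Omega^*$. Then

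$$\|u-u^*\|^2-\|p-u^*\|^2\ge2\alpha\varphi-\alpha^2\|d\|^2. \tag{3.1}$$

**Proof** Monotonicity and (1.1) give $(w-u^*)^TF(w)\ge(w-u^*)^TF(u^*)\ge0$. We use (2.2), this inequality, (2.3) at $y=p$, and $\|p-u+\alpha d\|^2\ge0$, in that order:

$$\begin{aligned}
\|u-u^*\|^2-\|p-u^*\|^2&\ge\|p-u\|^2+2\alpha\beta(p-u^*)^TF(w)\\
&\ge\|p-u\|^2+2\alpha\beta(p-w)^TF(w)\\
&\ge\|p-u\|^2+2\alpha(p-u)^Td+2\alpha\varphi\\
&\ge2\alpha\varphi-\alpha^2\|d\|^2.\qquad\square
\end{aligned}$$

**Theorem 3.1** Let $F$ be continuous and monotone on $\Omega$, let $\Omega^*\neq\emptyset$, and let (1.7) hold. If $\{u^k\}$ is generated by PPA-PC1 under (1.4), or by PPA-PC2 under (1.6), then it converges to a point of $\Omega^*$.

**Proof** If $d=0$ at some step, then (2.3) at $y=w$ gives $\varphi\le0$. So (2.4) forces $\varphi=0$ and $u=w$, and (2.3) says that $u\in\Omega^*$.

Otherwise $\alpha_k^*=\varphi_k/\|d^k\|^2\ge c$ for all $k$. At $\alpha=\gamma_k\alpha_k^*$, the right side of (3.1) is $\gamma_k(2-\gamma_k)\alpha_k^*\varphi_k$. Therefore

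$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c\gamma_k(2-\gamma_k)\varphi_k,\qquad\forall u^*\in\Omega^*. \tag{3.2}$$

Thus $\{u^k\}$ is bounded and $\varphi_k\to0$. By (2.4), $d^k\to0$ and $u^k-w^k\to0$. Choose a subsequence along which $u^k$, and hence $w^k$, tends to a point $u^\infty\in\Omega$. For each $y\in\Omega$, inequality (2.3) and $\varphi_k\ge0$ give

$$(y-w^k)^TF(w^k)\ge-\|y-u^k\|\,\|d^k\|/\beta_k.$$

Passing to the limit along the subsequence yields $(y-u^\infty)^TF(u^\infty)\ge0$, so $u^\infty\in\Omega^*$. By (3.2), the sequence $\|u^k-u^\infty\|$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. $\square$

This completes the proof of both theorems of [4]. The next two remarks are not needed for it.

**Remark 3.1** The quantitative estimates of [4] are retained. The right side of (3.1) is the profit function $\Psi_k(\alpha)$ of [4] for PPA-PC1, and $\Phi_k(\alpha)$ for PPA-PC2. Its maximum is $\varphi^2/\|d\|^2$.

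For PPA-PC1, (2.4) bounds this maximum below by $\frac{(1-\nu)^2}{4}(\|u-v\|^2+\|u-\tilde v\|^2)$, which is [4, (3.17)]. For PPA-PC2, (2.5) gives

$$\|d\|^2\le2\varphi+(\mu^2-1)\|a\|^2\le\frac{1+\mu^2-2\nu}{1-\nu}\,\varphi,\qquad\text{so}\qquad \frac{\varphi^2}{\|d\|^2}\ge\frac{(1-\nu)^2}{1+\mu^2-2\nu}\|u-\tilde v\|^2 .$$

This slightly improves [4, (4.20)], where the denominator is $1+\mu^2$.

**Remark 3.2** In Theorem 3.1, condition (1.7) can be replaced by

$$\beta_k>0,\qquad\gamma_k\in(0,2),\qquad\sum_k\gamma_k(2-\gamma_k)\min\{1,\beta_k^2\}=\infty. \tag{3.3}$$

Indeed, (3.2) makes $\sum_k\gamma_k(2-\gamma_k)\varphi_k$ finite, so $\varphi_k/\min\{1,\beta_k^2\}\to0$ along some subsequence. Along it, (2.4) gives $u^k-w^k\to0$ and $d^k/\beta_k\to0$. Take $u^\infty$ to be a cluster point of this subsequence and finish as before. Conditions of this type go back to Brézis and Lions [1] for the exact PPA.

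The divergence in (3.3) cannot be weakened, as the classical rotation example shows. Let $\Omega=R^2$ and $F(u)=Ju$, where $J$ is the rotation through a right angle. Take $u^0\ne0$ and $v^k=(I+\beta_kJ)^{-1}u^k$. Then $\zeta^k=\xi^k=0$, both restrictions hold for any $0<\nu<1\le\mu$, and $\alpha_k^*=1$. For both methods, $u^{k+1}=v^k+(1-\gamma_k)\beta_kJv^k$, whence

$$\|u^{k+1}\|^2=\Big(1-\gamma_k(2-\gamma_k)\frac{\beta_k^2}{1+\beta_k^2}\Big)\|u^k\|^2 .$$

If the series in (3.3) converges, these factors have a positive product, and $u^k$ stays away from the only solution $0$. In particular, the range $\gamma_k\in[1,2)$ first proposed in [4] does not suffice by itself. The proof given there rightly uses a compact subinterval of $(0,2)$.

## 4 Comparison with Earlier Proofs

The analysis in [4] derives a common bound on the progress and then estimates it separately for each method. It bounds the step of PPA-PC2 by a case distinction on the sign of $(u-\tilde v)^T\xi$. To identify the limit of PPA-PC1, it introduces the residual $u-P_\Omega[u-\beta F(u)]$. It then uses the characterization of solutions as zeros of this residual, a quoted lemma on the monotonicity of its norm in $\beta$, and the nonexpansiveness of $P_\Omega$. The corresponding details for PPA-PC2 are omitted.

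Here one four-line estimate replaces the three propositions of [4], and the identity in (2.5) removes the case distinction. The residual and the lemmas about it disappear, because (2.3) itself becomes (1.1) in the limit.

The closest later works are those of He, Wang and Yang [6] and He, Liao and Wang [5]. The idea of treating many such methods together, through two directions with a common step length, is found there. Those directions correspond to our $d$ and $\beta F(w)$. The framework of [5] covers more algorithms than we consider. It is built on an accepting rule and an "effective quadruplet", whose directions are linked by a projection equation. For the present theorems, this apparatus reduces to the single function $\ell$, for which (2.3) holds by construction and only (2.4) has to be checked.

The elementary inequalities chained in Proposition 3.1 are not new. They occur in [4] and, for $v^k=u^k$ and Lipschitz $F$, in [2] and [3]. The contribution here is the reduction to (2.3) and (2.4), which makes the surrounding steps unnecessary.

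Two further ideas should be credited. First, (2.3) says that $d-\beta F(w)$ is an $\varepsilon$-normal to $\Omega$ at $w$, with $\varepsilon=-\ell(w)$. In this language, (2.4) has the form of the relative error test of Solodov and Svaiter [9], and passing to the limit in an approximate inclusion is also their technique. Their update is $u-\alpha d$, so their theorem does not directly cover the projected correction (1.2). Second, $\alpha^*=\ell(u)/\|\nabla\ell\|^2$ is a step of Polyak type. Yoon, Choudhury, Greenberg and Loizou [10] give this interpretation for the unconstrained extragradient method.

## 5 Conclusion

PPA-PC1 and PPA-PC2 both take their step length from an affine minorant of $y\mapsto\beta(y-w)^TF(w)$ on $\Omega$. Both inexactness restrictions imply the same lower bound (2.4) on the value of this minorant at the current iterate. For a solvable continuous monotone problem in $R^n$, with parameters satisfying (1.7) or just (3.3), convergence follows from these two facts, the projection inequality and the Bolzano–Weierstrass theorem.
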